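# The limits of specification testing in cointegrating regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a cointegrating regression with $d$ integrated regressors can be tested against nonparametric alternatives if its errors are serially dependent and endogenous. Under the usual short memory condition, near-epoch dependence with some exponent $a>1/2$, a consistent test exists if and only if $d\le4$. For a given exponent, one exists if and only if $d<4a+2$. Beyond this threshold, a correctly specified model generates exactly the same data as a mixture of misspecified models. Below it, we find the minimax separation rate for Hölder departures whose maximum and root mean square are comparable. The rate is set by the number of self-intersections of the regressor at lags exceeding the memory of the errors. A kernel U-statistic attains the rate. A studentized version has a standard normal null limit for $d\ge3$, where the regressor is transient.

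## 1. Introduction

Persistence in the residuals of a fitted regression has two explanations: the functional form is wrong, or the errors are dependent. A stationary regressor allows the two to be separated. It keeps returning to the same values, and a misspecification repeats itself at each return, long after the error has been forgotten. With integrated regressors, the supply of such returns depends on the number of stochastic trends.

For one integrated regressor there is a developed theory of kernel estimation [Karlsen, Myklebust and Tjøstheim (2007), Wang and Phillips (2009)] and of testing. Gao et al. (2009) studied a kernel U-statistic when the regressor is a random walk independent of the errors. Wang and Phillips (2012) allowed near-integrated regressors and martingale difference errors, and showed that the statistic is governed by self-intersection local time. They left open the extension to serially dependent, endogenous errors, which are the usual errors of a cointegrating relation.

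Later work has approached that question in several ways. Wang and Phillips (2016) used an integrated squared distance. Dong et al. (2017) added stationary covariates to the integrated one. Wang and Zhu (2020) gave a portmanteau test for autoregressive errors, which extends to additive models. Mosaferi, Kaiser and Nordman (2024) calibrated the U-statistic by subsampling, assuming that its limit law exists. To our knowledge, this literature contains neither a lower bound nor a test against general functions of several integrated regressors with general short memory errors.

The obstacle is transience. With three or more trends, each bounded region is visited finitely often, so local estimation fails. The path still intersects itself, but mostly at short lags, where the errors are dependent.

This paper makes two contributions. First, it finds the exact boundary between the dimensions in which misspecification can and cannot be distinguished from dependence. Second, inside that boundary, it gives matching upper and lower bounds for the size of a detectable departure, and a pivotal test for the transient case.

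The closest antecedent of the lower bounds is in ergodic theory. Extending Kalikow (1982), den Hollander and Steif (1997) proved that a simple random walk on $\mathbb Z^d$, recorded together with the random scenery it visits, is weak Bernoulli exactly when $d\ge5$. Their result rests on the intersection properties of random walks [Erdős and Taylor (1960)]. We take from it the idea that a scenery seen along a transient path is a weakly dependent process. Testing requires a different notion of dependence, a smooth scenery and quantitative bounds. Random signs on disjoint bumps are Ingster's device [Ingster and Suslina (2003)]. For rate-optimal specification tests with independent data, see Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002).

Section 2 describes the model and Section 3 states the main results. Sections 4 and 5 develop the tools for the upper and lower bounds. Section 6 proves the main theorems.

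## 2. Model and assumptions

The observations follow
$$y_t=f(x_t)+u_t,\qquad x_t\in\mathbb R^d,\quad t=1,\dots,n. \tag{2.1}$$
The null hypothesis is $H_0:f\in\mathcal P$, where $\mathcal P$ is the space of polynomials of degree at most a fixed $p\ge0$. Linear cointegration is the case $p=1$.

Let $\zeta_t=(\epsilon_t,\nu_t)$, $t\in\mathbb Z$, be i.i.d., with $\nu_t$ uniform on $(0,1)$ and independent of $\epsilon_t\in\mathbb R^d$. Put $\mathcal F_t=\sigma(\zeta_s:s\le t)$, and write $\|\cdot\|$ for the norm of $L^2(P)$.

**Assumption 1.** The vector $\epsilon_t$ has mean zero, identity covariance and a bounded density. The regressor satisfies $x_0=0$ and
$$x_t-x_{t-1}=\sum_{k\ge0}\phi_k\epsilon_{t-k},\qquad t\in\mathbb Z.$$
The matrices $\phi_k$ decay geometrically, and $\phi_0$ and $\phi=\sum_k\phi_k$ are nonsingular.

**Assumption 2.** For some $a>1/2$ and $B>0$, the error belongs to the class $\mathcal U(a,B)$ of processes $u_t=G(\zeta_t,\zeta_{t-1},\dots)$ with mean zero and
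$$\|u_t-u_t^{(k)}\|\le B(1+k)^{-a},\quad k\ge0,\qquad u_t^{(k)}=E(u_t\mid\zeta_t,\dots,\zeta_{t-k+1}),\quad u_t^{(0)}=0.$$

**Assumption 3.** $f=g+m$, where $g\in\mathcal P$ and $m\in\mathcal H(\beta,R)$ for some $\beta,R>0$. Here $\mathcal H(\beta,R)$ is the ball of radius $R$ in the space of bounded $\beta$-Hölder functions on $\mathbb R^d$.

Assumption 1 covers vector ARMA increments, and its law is held fixed throughout. We say that the regressor has *finite order* if only finitely many $\phi_k$ are nonzero, as for a random walk. The lower bounds are proved for every regressor of finite order.

Assumption 2 is near-epoch dependence, with the size condition customary in functional limit theory [McLeish (1975), Davidson (1994)]. The error may be a nonlinear function of the current and past innovations of the regressor, and it needs only two moments. Linear processes with coefficients $O(k^{-a-1/2})$ are included.

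Joint mixing of the increments and errors cannot replace this assumption, even for $d=1$. If $x_t$ is a Gaussian random walk and $U$ is an independent uniform phase, then $(x_t-x_{t-1},\sin(x_t+U))$ is stationary and geometrically mixing. A periodic misspecification would therefore qualify as an error.

We identify a function $g$ with the sequence $g(x_t)$. Put $\langle X,Y\rangle_n=n^{-1}\sum_{t=1}^nX_tY_t$, with norm $\|\cdot\|_n$. The size of a misspecification is
$$D_n=\min_{g\in\mathcal P}\|f-g\|_n.$$
A *fixed alternative* is a function $f$ that satisfies Assumption 3, does not depend on $n$, and has $P(D_n\ge c)\to1$ for some $c>0$.

Our statistics pair observations in separated blocks. Given $0<\delta<1/4$ and an integer $\ell\le\delta n/2$, put $t_j=\lceil\delta n\rceil+j\ell$ and $I_j=(t_{j-1},t_j]$. Let $J$ be the largest integer with $t_{J+3}\le n$. For a kernel $\psi$, define
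$$Q_{\ell,\psi}(X,Y)=\frac1n\sum_{j=1}^JT_j,\qquad T_j=\sum_{s\in I_j}\sum_{t\in I_{j+3}}w_sX_sY_t\,\psi(x_t-x_s), \tag{2.2}$$
where
$$w_s=\Big\{\sum_{t\in I_{j+3}}(t-s)^{-d/2}\Big\}^{-1}\asymp\ell^{d/2-1},\qquad s\in I_j.$$
Fix a real, even Schwartz function $K$ whose Fourier transform $\hat K$ equals one on the unit ball, and put $K_b=b^{-d}K(\cdot/b)$. Let $\hat u_t$ be the least squares residuals under $H_0$.

## 3. Main results on specification

**Theorem 3.1.** *Let Assumptions 1 and 2 hold with $d<4a+2$. Take $\delta=1/\log\log n$, $h=(\log n)^{-1/4}$ and*
$$\ell=\lceil n/\log^3n\rceil\ \text{ if } d\le4,\qquad \ell=\lceil n^{1/(2a)}\rceil\ \text{ if } d\ge5.$$
*The probability that $Q_{\ell,K_h}(\hat u,\hat u)>(\log n)^{-1/2}$ tends to zero under $H_0$, and to one under every fixed alternative.*

For $d\le4$ the condition $d<4a+2$ is automatic, and the test uses no knowledge of $a$, $B$, $\beta$ or $R$. In higher dimensions the condition cannot be relaxed.

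**Theorem 3.2.** *Let Assumption 1 hold with a regressor of finite order, and let $a>1/2$ and $d\ge4a+2$. For any $B,\beta,R>0$ there are an error process $u^*\in\mathcal U(a,B)$, a number $0<\sigma\le B$ and a probability measure $\pi$ on the fixed alternatives in $\mathcal H(\beta,R)$ such that the following two models give the same law to the entire sequence $(x_t,y_t)_{t\ge1}$:*

*(a) $y_t=u_t^*$;*

*(b) $y_t=m(x_t)+\sigma e_t$, where $m\sim\pi$, the $e_t$ are i.i.d. $N(0,1)$, and $m$, $(e_t)$ and $(x_t)$ are independent.*

*Consequently, if a sequence of tests has asymptotic level $\alpha$ under (a), the lower limit of its power is at most $\alpha$ against some fixed alternative with i.i.d. Gaussian errors.*

No uniformity is required of the test in Theorem 3.2. Validity under one stationary error process already makes it inconsistent.

**Corollary 3.1.** *For a regressor of finite order, consider tests that have asymptotic level $\alpha<1$ and are consistent against all fixed alternatives. Such a test exists for the errors in $\mathcal U(a,B)$ if and only if $d<4a+2$. It exists for all errors satisfying Assumption 2 if and only if $d\le4$.*

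We next ask how small a departure can be detected. For $c>0$, define the minimax risk
$$\mathcal R_n(\rho,c)=\inf_{\text{tests}}\Big[\sup_{f\in\mathcal P,\,u}P(\text{reject})+\sup_{g,m,u}P\big(\text{accept},\ D_n\ge\max\{\rho,\,c\|m\|_\infty\}\big)\Big].$$
The suprema are over $u\in\mathcal U(a,B)$, $g\in\mathcal P$ and $m\in\mathcal H(\beta,R)$. Separation is measured along the observed path, because nothing can be learned about regions that are not visited. The constant $c$ excludes departures concentrated on a vanishing part of the sample. It is no restriction when $\rho$ is fixed and $c\le\rho/R$. Put
$$N_n=\begin{cases}n^{3/2},&d=1,\\ n\log n,&d=2,\\ n^{1-(d-2)/(4a)},&d\ge3,\end{cases}\qquad \rho_n=N_n^{-\beta/(4\beta+d)}. \tag{3.1}$$

**Theorem 3.3.** *Let Assumption 1 hold, with $a>1/2$ and $d<4a+2$.*

*(i) For every $c>0$, $\ \lim_{A\to\infty}\limsup_n\mathcal R_n(A\rho_n,c)=0$.*

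*(ii) There is $c_d>0$, depending only on $d$, such that for $c<c_d$ and every regressor of finite order, $\ \lim_{A\to0}\liminf_n\mathcal R_n(A\rho_n,c)=1$.*

In all three cases,
$$N_n\asymp n\sum_{n^{1/(2a)}\le k\le n}k^{-d/2}.$$
This is the order of the expected number of pairs of observations that lie within unit distance of each other and are at least $n^{1/(2a)}$ periods apart. For $d\le2$, dependence and endogeneity do not affect the rate. For $d\ge3$ they cost a power of $n$, however large $a$ is. The lower bound uses i.i.d. Gaussian errors under the alternative, so the cost is incurred by any test that guards against dependence, even when none is present.

The rate is attained by $S_n=\mathcal Q(\hat u,\hat u)$, where $h=N_n^{-1/(4\beta+d)}$, $\delta$ is a small constant, and $\mathcal Q$ is the following bilinear form.

- For $d=1$, $\mathcal Q=Q_{\ell,K_h}$ with $\ell=\lfloor\delta n/2\rfloor$.
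- For $d=2$, fix $\max\{3/4,1/(2a)\}<\tau_1<\tau_2<1$. Then $\mathcal Q$ is the average of $Q_{\ell,K_h}$ over the powers $\ell$ of $20$ in $[n^{\tau_1},n^{\tau_2}]$.
- For $d\ge3$, let $L=\lceil\lambda_nn^{1/(2a)}\rceil$ with $1\le\lambda_n\le\log n$. Put $\ell_i=\lceil Ln^{i/(8ad)}\rceil$, and let $i_*\ge0$ be the first index with $\ell_i\ge\sqrt n$. With $b_{-1}=h$ and $b_i=\sqrt{\ell_i}/\log n$, set
$$\mathcal Q=\sum_{i=0}^{i_*}Q_{\ell_i,\psi_i},\qquad \psi_i=K_{b_{i-1}}-K_{b_i}\ \ (i<i_*),\qquad \psi_{i_*}=K_{b_{i_*-1}}. \tag{3.2}$$

The kernels in (3.2) add up to $K_h$. At lag $\ell$, endogeneity creates a bias at spatial frequencies of order $\ell^{-1/2}$. Assigning lower frequencies to longer lags removes this bias and keeps the signal.

Theorem 3.3 uses $\lambda_n=1$. Letting $\lambda_n$ diverge, however slowly, gives a pivotal statistic. With blocks of length $L$, define
$$\hat V_n^2=\|\hat u\|_n^4\;n^{-2}\sum_{j=1}^J\sum_{s\in I_j}\sum_{t\in I_{j+3}}w_s^2K_h^2(x_t-x_s).$$

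**Theorem 3.4.** *Let Assumptions 1 and 2 hold with $3\le d<4a+2$ and $Eu_0^2>0$, and let $\lambda_n\to\infty$. Under $H_0$,*
$$S_n/\hat V_n\to_DN(0,1).$$
*Moreover, fix a critical value $z$ and $c,\varepsilon>0$. For each small enough $\delta$ there is $A$ such that, for large $n$ and uniformly in $g$, $m$ and $u$,*
$$P\big(S_n\le z\hat V_n,\ D_n\ge\max\{A\lambda_n^{(d-2)/8}\rho_n,\ c\|m\|_\infty\}\big)\le\varepsilon.$$

Theorems 3.1 and 3.3(i) do not use the nonsingularity of $\phi_0$. Taking $\phi_0=0$, they cover the predictive timing of Wang and Phillips (2012). That paper also allows near unit roots and null models that are nonlinear in their parameters. We do not treat these, nor the finite sample choice of tuning constants.

## 4. Bounds for self-intersection functionals

Throughout, $C$ and $c_0$ denote positive constants that may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

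Put $\Phi_j=\phi_0+\dots+\phi_j$, with $\Phi_j=0$ for $j<0$. The coefficient of $\epsilon_i$ in $x_t-x_s$ is $\Phi_{t-i}-\Phi_{s-i}$. The characteristic function $\varphi$ of $\epsilon_0$ is square integrable and satisfies
$$|\varphi(\xi)|\le e^{-c_0\min(1,|\xi|^2)},\qquad \int|\varphi|^k\le Ck^{-d/2}\quad(k\ge2). \tag{4.1}$$
Since $\Phi_j\to\phi$, Fourier inversion and Hölder's inequality show that the conditional density $p_{st}$ of $x_t-x_s$ given $\mathcal F_s$ obeys
$$\sup_zp_{st}(z)\le C(t-s)^{-d/2}. \tag{4.2}$$
For bounded $t-s$ this follows instead from the nonsingularity of $\phi_0$.

In the rest of this section we set $\phi_k=0$ for $k>q=\lceil\log^2n\rceil$. Section 6 shows that this is harmless. The Beveridge–Nelson decomposition [Phillips and Solo (1992)] gives
$$x_t=W_t+\tilde x_t,\qquad W_t-W_{t-1}=\Phi_q\epsilon_t,\qquad \tilde x_t=\sum_{0\le j<q}(\Phi_j-\Phi_q)\epsilon_{t-j},$$
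with $E|\tilde x_t|^2\le C$. The increments of $W$ also satisfy (4.2).

**Proposition 4.1.** *Let $\theta_t$ be constants supported on $\ell$ consecutive indices. Put $\gamma(\xi)=\min\{\ell,\max(1,|\xi|^{-2})\}$. For all $\xi$ and all $u\in\mathcal U(a,B)$ with $a>1/2$,*
$$\Big\|\sum_t\theta_te^{i\xi'x_t}\Big\|^2\le C\gamma(\xi)\sum_t|\theta_t|^2,\qquad \Big\|\sum_t\theta_tu_te^{i\xi'x_t}\Big\|^2\le CB^2\sum_t|\theta_t|^2.$$

*Proof.* For $k\ge0$, put $x_{t,k}=x_t-\sum_{0\le j<k}\Phi_j\epsilon_{t-j}$. If $s-k<i\le t-k$, the coefficient of $\epsilon_i$ in $x_{t,k}-x_{s,k}$ is $\Phi_{t-i}$. Hence, by (4.1),
$$\big|Ee^{i\xi'(x_{t,k}-x_{s,k})}\big|\le Ce^{-c_0|t-s|\min(1,|\xi|^2)}.$$
Summation gives the first bound with $x_{t,k}$ in place of $x_t$, uniformly in $k$. The case $k=0$ is the stated one.

Now let $v_t$ be a fixed centered function of $\zeta_t,\dots,\zeta_{t-k+1}$. The variable $Y_t=v_te^{i\xi'(x_t-x_{t,k})}$ is independent of $\mathcal F_{t-k}$. Since $Ev_t=0$, its mean $\mu$ satisfies
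$$|\mu|^2\le Ck\|v_0\|^2\min(1,|\xi|^2).$$
Write
$$v_te^{i\xi'x_t}=(Y_t-\mu)e^{i\xi'x_{t,k}}+\mu e^{i\xi'x_{t,k}}.$$
The first terms are orthogonal at lags of $k$ or more, and the first bound applies to the second terms. Therefore
$$\Big\|\sum_t\theta_tv_te^{i\xi'x_t}\Big\|^2\le Ck\|v_0\|^2\sum_t|\theta_t|^2.$$
Apply this to $u^{(1)}$ and to $u^{(2^r)}-u^{(2^{r-1})}$ for $r\ge1$. The resulting norms are summable because $\sum_r2^{r(1/2-a)}<\infty$. ∎

Let $\psi$ be a real, even Schwartz function with $\|\psi\|_1\le C$, and suppose $q=o(\ell)$. Define
$$V_0=\frac{\ell^{d/2-1}\|\psi\|_2^2}{n},\qquad V_2=\min\Big\{\ell^2V_0,\ V_0+\frac{\ell^{d/2-1}\log\ell}{n}\Big\}+\frac\ell n,\qquad V_1=(V_0V_2)^{1/2}.$$
Put $\Lambda=1/n$ if $\hat\psi$ vanishes on $\{|\xi|\le\ell^{-1/2}\log n\}$, and $\Lambda=1$ otherwise. Write $Q=Q_{\ell,\psi}$, $\bar u=u^{(\ell)}$ and $\kappa=(2\pi)^{-d/2}|\det\phi|^{-1}$. Note that $\bar u\in\mathcal U(a,B)$ whenever $u\in\mathcal U(a,B)$.

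**Theorem 4.1.** *Let $u\in\mathcal U(a,B)$ and $u'\in\mathcal U(a,B')$, with $a>1/2$. The following bounds hold with $C$ independent of $\delta$.*

*(i) We have*
$$\|Q(\bar u,\bar u')\|\le CBB'(V_0^{1/2}+\Lambda/\ell),\qquad E|Q(u,u)-Q(\bar u,\bar u)|\le CB^2n^{1/2}\ell^{-a}V_0^{1/2}.$$

*(ii) If $\ell\ge n^{1/(2a)}$ and $g$ is bounded and vanishes outside $\{|x|\le M\sqrt n\}$, then*
$$E|Q(u,g)|+E|Q(g,u)|\le CBM^{d/2}\delta^{-d/4}\|g\|_\infty\big(V_1^{1/2}+\Lambda\ell^{-1/2}\big).$$

*(iii) If $\int|z||\psi(z)|\,dz=o(\sqrt\ell)$, then uniformly over bounded $g_1,g_2$,*
$$E\big|Q(g_1,g_2)-\kappa\langle g_1,\psi*g_2\rangle_n\big|\le\{C(\delta+V_2^{1/2})+o(1)\}\|g_1\|_\infty\|g_2\|_\infty.$$

*Proof.* By homogeneity, take $B=B'=1$ and $\|g_1\|_\infty=\|g_2\|_\infty=1$. For every $\omega$,
$$\ell^{d/2-1}\int|\hat\psi(\xi)|^2\gamma(\xi+\omega)^k\,d\xi\le CnV_k,\qquad k=0,1,2. \tag{4.3}$$
For $k=0$ this is Plancherel's identity. For $k=2$, use $|\hat\psi|\le C$, $\gamma\le\ell$, $\gamma=1$ outside the unit ball, and $\int_{|\xi|\le1}\gamma^2\le C(\ell^{2-d/2}+\log\ell)$. The case $k=1$ follows by Cauchy–Schwarz. The same bounds hold with $|\psi|$ in place of $\psi$.

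*Step 1: one pair of blocks.* Put $e_\omega(x)=e^{i\omega'x}$. Consider the arguments $(X,Y)=(\bar u,\bar u')$, for which we set $k=0$ and $\omega=0$, and the arguments $(\bar u,e_\omega)$ and $(e_\omega,\bar u)$, for which we set $k=1$. Let $\omega_Y=\omega$ if $Y=e_\omega$, and $\omega_Y=0$ otherwise.

With $Z_j=W_{t_{j+1}}-W_{t_j}$, we have
$$x_t-x_s=(W_{t_j}-x_s)+Z_j+(x_t-W_{t_{j+1}}).$$
Fourier inversion gives $T_j=e^{i\omega'W_{t_{j-2}}}T_j^\circ$, where
$$T_j^\circ=(2\pi)^{-d}\int\hat\psi(\xi)A_j(\xi)A_j'(\xi)e^{i(\xi+\omega_Y)'Z_j}\,d\xi,$$
$$|A_j(\xi)|=\Big|\sum_{s\in I_j}w_sX_se^{-i\xi'x_s}\Big|,\qquad |A'_j(\xi)|=\Big|\sum_{t\in I_{j+3}}Y_te^{i\xi'x_t}\Big|.$$
Here $A_j$, $Z_j$ and $A_j'$ are functions of the innovations in $I_{j-1}\cup I_j$, in $I_{j+1}$, and in $I_{j+2}\cup I_{j+3}$, respectively. They are therefore independent, and $(T_j^\circ)$ is stationary.

Bound the density of $Z_j$ by $C\ell^{-d/2}$ and apply Plancherel's identity. Proposition 4.1 and (4.3) give
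$$\|T_j\|^2\le C\ell^{-d/2}\int|\hat\psi|^2\,\|A_j\|^2\|A_j'\|^2\,d\xi\le Cn\ell V_k. \tag{4.4}$$
The same calculation applies to $X=Y=1$ and the kernel $|\psi|$, with $k=2$. Thus
$$T_j^+:=\sum_{s\in I_j}\sum_{t\in I_{j+3}}w_s|\psi(x_t-x_s)|\quad\text{satisfies}\quad\|T_j^+\|^2\le Cn\ell V_2. \tag{4.5}$$

If $|\omega|\le\ell^{-1/2}$, independence and Proposition 4.1 also yield
$$|ET_j^\circ|\le C\ell^{(d+k)/2}\int|\hat\psi(\xi)|\,\big|\varphi\big(\Phi_q'(\xi+\omega_Y)\big)\big|^\ell\,d\xi\le C\ell^{k/2}\Lambda. \tag{4.6}$$
Indeed, by (4.1) the integral is always $O(\ell^{-d/2})$. It is $O(e^{-c_0\log^2n})$ when $\hat\psi$ vanishes on the ball in the definition of $\Lambda$.

*Step 2: summing over blocks.* The variables $e^{i\omega'W_{t_{j-2}}}(T_j^\circ-ET_j^\circ)$ are orthogonal at lags of five or more. By (4.4) they contribute at most $CV_k^{1/2}$ to $\|Q\|$.

If $|\omega|>\ell^{-1/2}$, then $|Ee^{i\omega'Z_j}|\le e^{-c_0}$, so $\|\sum_je^{i\omega'W_{t_{j-2}}}\|^2\le CJ$. Since $|ET_j^\circ|\le\|T_j\|$, the means also contribute at most $CV_k^{1/2}$. For the remaining $\omega$ we use (4.6). In all cases,
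$$\|Q(X,Y)\|\le C\big(V_k^{1/2}+\Lambda\ell^{k/2-1}\big). \tag{4.7}$$
This proves the first bound in (i).

*Step 3: general functions.* Let $\mathcal L(g)=\sum_{t>t_0}\theta_tg(x_t)$ be a finite sum whose coefficients are square integrable functions of the innovations after time $t_{-1}$. The vector $W_{t_{-1}}$ is independent of the coefficients and of the differences $x_t-W_{t_{-1}}$. Its density is at most $C(\delta n)^{-d/2}$. Integrating over it and using Plancherel's identity, we obtain, for $g$ as in (ii),
$$\|\mathcal L(g)\|^2\le C(\delta n)^{-d/2}\int|\hat g(\omega)|^2\|\mathcal L(e_\omega)\|^2\,d\omega\le CM^d\delta^{-d/2}\|g\|_\infty^2\sup_\omega\|\mathcal L(e_\omega)\|^2. \tag{4.8}$$
Together with (4.7), this proves (ii) with $\bar u$ in place of $u$.

*Step 4: the remainder.* Let $r=u-\bar u$, so that $\|r_t\|\le\ell^{-a}$. For fixed $t\in I_{j+3}$ and fixed $s\in I_j$, respectively,
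$$\Big\|\sum_{s\in I_j}w_sX_s\psi(x_t-x_s)\Big\|^2\le CnV_k,\qquad \Big\|w_s\sum_{t\in I_{j+3}}Y_t\psi(x_t-x_s)\Big\|^2\le CnV_k. \tag{4.9}$$
Here $k=0$ for $X=u$ and $Y=\bar u$, and $k=1$ for $X=e_\omega$ and $Y=e_\omega$. To see this, integrate over $x_t$ given $\mathcal F_{t_j}$ in the first sum, and over $Z_j$ in the second. Both densities are at most $C\ell^{-d/2}$. Plancherel's identity, Proposition 4.1 and (4.3) then give (4.9).

Now
$$Q(u,u)-Q(\bar u,\bar u)=Q(u,r)+Q(r,\bar u).$$
Applying Cauchy–Schwarz to each $r_t$ and the sum that multiplies it gives the second bound in (i). The terms $Q(g,r)$ and $Q(r,g)$ are handled in the same way, after applying (4.8) to the sums in (4.9). Since $n^{1/2}\ell^{-a}\le1$ in (ii), that part follows.

*Step 5: the signal.* Put $H_s=w_s\sum_{t\in I_{j+3}}g_2(x_t)\psi(x_t-x_s)$ for $s\in I_j$. By (4.2), $|E(H_s\mid\mathcal F_s)|\le C$. The block sum
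$$\sum_{s\in I_j}g_1(x_s)\{H_s-E(H_s\mid\mathcal F_s)\}$$
is $\mathcal F_{t_{j+3}}$-measurable and centered given $\mathcal F_{t_{j-1}}$. By (4.5) its second moment is at most $C(n\ell V_2+\ell^2)\le Cn\ell V_2$. These sums are orthogonal at lags of four or more, so they contribute at most $CV_2^{1/2}$ to (iii).

It remains to evaluate
$$E(H_s\mid\mathcal F_s)=w_s\sum_{t\in I_{j+3}}\int\psi(z)g_2(x_s+z)p_{st}(z)\,dz.$$
We use the local limit theorem: the density of a standardized sum of i.i.d. vectors with finite variance and bounded density converges uniformly to the normal density [Bhattacharya and Ranga Rao (1976), Section 19]. The difference $x_t-x_s$ is $W_{t-q}-W_s$ plus an independent vector with second moment $O(q)=o(\ell)$. Hence
$$E\big|(t-s)^{d/2}p_{st}(z)-\kappa\big|\to0\quad\text{uniformly on sets where }|z|=o(\sqrt\ell). \tag{4.10}$$
By (4.2), the condition on $\psi$ and the definition of $w_s$, it follows that
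$$E\big|E(H_s\mid\mathcal F_s)-\kappa\,\psi*g_2(x_s)\big|=o(1),$$
uniformly in $s$ and $g_2$. The indices outside $I_1\cup\dots\cup I_J$ make up a fraction $O(\delta)$ of the sample. This proves (iii). ∎

We record one more consequence of (4.1). If $\hat\psi$ vanishes on the unit ball and $Z$ is a sum of at least $q$ distinct terms $\Phi_q\epsilon_i$, then
$$\sup_z|E\psi(z+Z)|\le Ce^{-c_0q}, \tag{4.11}$$
which is negligible.

## 5. Errors that imitate a misspecification

In this section $\phi_k=0$ for $k>q_0$, where $q_0$ is fixed. Let $0<h,\eta\le1$. Fix a smooth function $0\le\chi\le1$ that is supported in the open unit ball and equals one on $\{|x|\le1/2\}$.

Take a Poisson process of intensity $h^{-d}$ on $\mathbb R^d$. Call one of its points a *center* if no other point lies within $2h$ of it (Matérn's thinning). With independent symmetric signs $\omega_\xi$, define
$$m(x)=\eta\sum_{\text{centers }\xi}\omega_\xi\,\chi\big((x-\xi)/h\big). \tag{5.1}$$
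The bumps are disjoint, so $\|m\|_\infty\le\eta$ and $m\in\mathcal H(\beta,C\eta h^{-\beta})$. The field is stationary, and its values at points more than $6h$ apart are independent. By scaling, $c_d^2:=Em^2(0)/\eta^2>0$ does not depend on $h$ or $\eta$.

Let $P^{\rm mix}$ be the law of $(x_t,m(x_t)+e_t)_{t\ge1}$, where the field, the path and the i.i.d. standard normal $e_t$ are independent. We shall generate this law causally from the innovations.

From $\nu_t$, produce a standard normal variable $z_t$ and an independent Poisson process $\Xi_t$ of intensity $h^{-d}$ on the ball $\mathbb B(0,3h)$. Given an interval of times $S$, apply the following rule.

1. For each $s\in S$, keep the points of $x_s+\Xi_s$ that lie in no earlier ball $\mathbb B(x_r,3h)$, $r\in S$, $r<s$. Given the path, this produces a Poisson process on the union of the balls. It determines the center $\xi$, if there is one, with $|x_t-\xi|<h$.
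2. If there is no such center, set $b_t=\mu_t=0$. Otherwise set
$$b_t=\eta\chi\big((x_t-\xi)/h\big),\qquad \mu_t=\tanh\Big(\sum_{s\in S,\ s<t,\ |x_s-\xi|<h}b_sy_s\Big).$$
3. With $\Psi$ the standard normal distribution function, set $y_t=G_{b_t,\mu_t}^{-1}(\Psi(z_t))$, where
$$G_{b,\mu}(y)=\tfrac{1+\mu}2\Psi(y-b)+\tfrac{1-\mu}2\Psi(y+b).$$

Given the path and the centers, $\mu_t$ is the posterior mean of the sign $\omega_\xi$, and $G_{b_t,\mu_t}$ is the predictive distribution of $m(x_t)+e_t$. The rule therefore reproduces the law of $(x_t,m(x_t)+e_t)_{t\in S}$. If $d\ge3$, each bounded set is visited finitely often by (4.2), so the rule also makes sense when $S$ is unbounded below.

Let $u_t^{[k]}$ be the output at time $t$ when $S=(t-k,t]$, allowing $k=\infty$ if $d\ge3$. This process is stationary and centered, and its variance is at most 2. It is a function of the last $k+q_0$ innovations. Both $(x_t,u_t^{[t]})_{t\ge1}$ and, for $d\ge3$, $(x_t,u_t^{[\infty]})_{t\ge1}$ have law $P^{\rm mix}$.

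Write $P_n^{[L]}$ for the law of $(x_t,u_t^{[L]})_{t=1}^n$, and $P_n^{\rm mix}$ for the corresponding marginal of $P^{\rm mix}$. Let $\mathrm{KL}$ denote Kullback–Leibler divergence.

**Theorem 5.1.** *(i) If $d\ge3$ and $1\le k<L\le\infty$, then*
$$\|u_t^{[L]}-u_t^{[k]}\|\le C\eta^2h^{d/2}k^{-(d-2)/4}.$$

*(ii) If $d\ge3$ and $1\le L\le n$, then*
$$\mathrm{KL}(P_n^{[L]},P_n^{\rm mix})\le C\eta^4h^d\sum_{t=1}^n\min(t,L)^{1-d/2}.$$

*(iii) If $d\le2$, then*
$$\mathrm{KL}(P_n^{[1]},P_n^{\rm mix})\le C\eta^4h^dN_n\,(1+\eta^2h^dN_n/n).$$

*Proof.* The rule is local: its output at time $t$ involves only those times $s\le t$ in $S$ for which $|x_s-x_t|\le6h$. Indeed, only these times can contribute Poisson points to $\mathbb B(x_t,3h)$ or remove points from it, and they include all earlier visits to the same bump.

*Counting neighbors.* Let $\mathcal N_t$ count the times $s<t$ with $|x_s-x_t|\le8h$. Here $s$ ranges over $\mathbb Z$ if $d\ge3$, and over positive times if $d\le2$. For $s_1<\dots<s_{r+1}=t$, (4.2) gives
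$$P\big(|x_{s_i}-x_t|\le8h,\ i\le r\big)\le\prod_{i=1}^rCh^d(s_{i+1}-s_i)^{-d/2}. \tag{5.2}$$

Let $E_{t,k}$ be the event that one of the counted times is at most $t-k$. Bound its indicator by a sum over that time, and expand $\mathcal N_t^2$. Each resulting term has at most three gaps, one of which is at least $k/3$. For $d\ge3$ the factors in (5.2) are summable, so
$$E(\mathcal N_t^2\,1_{E_{t,k}})\le Ch^dk^{1-d/2}. \tag{5.3}$$
For $d\le2$ and $t\le n$, with $H=h^dN_n/n$, (5.2) gives
$$E\mathcal N_t\le CH,\qquad E\mathcal N_t^2\le C(H+H^2). \tag{5.4}$$

*The quantile transform.* Since $\Psi(y-b)\le G_{b,\mu}(y)\le\Psi(y+b)$, every output satisfies $|y_t-z_t|\le b_t\le\eta$. Consequently $|\mu_t|\le|\sum b_sz_s|+\eta^2\mathcal N_t$, and
$$E\big(\mu_t^2\mid(x_s),(\Xi_s)\big)\le2\eta^2(\mathcal N_t+\eta^2\mathcal N_t^2). \tag{5.5}$$
We also have the sharper bound
$$|y_t-z_t|\le C\{\eta^2(1+|z_t|)+\eta|\mu_t|\}. \tag{5.6}$$
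To prove it, drop the subscripts. If $b|z|>1$, then $|y-z|\le b\le b^2|z|$. Otherwise $\Psi'$ is comparable to $\Psi'(z)$ on $[z-2b,z+2b]$, and Taylor's formula gives
$$|\Psi(z)-\Psi(y)|=|G_{b,\mu}(y)-\Psi(y)|\le C\{b|\mu|+b^2(1+|z|)\}\Psi'(z).$$
The mean value theorem yields (5.6).

*Part (i).* By locality, $u_t^{[L]}=u_t^{[k]}$ outside $E_{t,k}$. On that event $\mathcal N_t\ge1$, and we compare both variables with $z_t$. By (5.5) and (5.6), their mean squared difference is at most $C\eta^4E(\mathcal N_t^21_{E_{t,k}})$. Now apply (5.3).

*Parts (ii) and (iii).* The density of $G_{b,\mu}$ relative to $\Psi$ is $e^{-b^2/2}(\cosh by+\mu\sinh by)$. It is at least $e^{-1/2-|y|}$, and it differs from one by at most $C(b^2+b|\mu|)e^{2|y|}$. Bounding KL by the chi-square divergence gives, for $b,b'\le\eta$,
$$\mathrm{KL}(G_{b,\mu},G_{b',\mu'})\le C(\eta^4+\eta^2\mu^2+\eta^2\mu'^2). \tag{5.7}$$

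Adjoin to the observations the whole path, all the $\Xi_s$, and the $z_s$ with $s\le0$. This can only increase the divergence. Given these variables and the earlier $z$'s, $u_s^{[L]}$ is strictly increasing in $z_s$. Conditioning on earlier observations is thus the same as conditioning on earlier $z$'s.

Under $P_n^{[L]}$, the conditional law of the $t$th observation is therefore $G_{b_t,\mu_t}$, computed by the rule on $(t-L,t]$. Under $P_n^{\rm mix}$ it is $G_{b_t',\mu_t'}$, computed from the centers of the rule on $(0,t]$ and the observed past. When that past is $(u_s^{[L]})$, the bound (5.5) holds for $\mu_t'$ too, because $|u_s^{[L]}-z_s|\le\eta$.

Suppose $d\ge3$ and $E_{t,\min(t,L)}$ does not occur. Consider any time $s\le t$ with $|x_s-x_t|\le2h$. Every time $r\le s$ with $|x_r-x_s|\le6h$ then satisfies $r>\max(t-L,0)$. By locality, the rules started at $0$, at $t-L$ and at $s-L$ agree at time $s$. Hence $(b_t,\mu_t)=(b_t',\mu_t')$. The chain rule for KL, with (5.7), (5.5) and (5.3), gives (ii).

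For $d\le2$ and $L=1$, the two conditional laws agree when $\mathcal N_t=0$. The divergence is thus at most $C\eta^4\sum_tE(\mathcal N_t+\eta^2\mathcal N_t^2)$, and (5.4) gives (iii). ∎

## 6. Proofs of Theorems 3.1–3.4

We first account for estimation of the null model. Let $g_1,g_2,\dots$ be the finitely many monomials of degree at most $p$ in $x/\sqrt n$, and let $\mathbf G_n=(\langle g_i,g_j\rangle_n)$. The process $x_{\lfloor nr\rfloor}/\sqrt n$ converges weakly to a nondegenerate Brownian motion. Almost surely, no nonzero polynomial vanishes on the path of that motion. Hence
$$\max_{1\le t\le n}|x_t|=O_P(\sqrt n),\qquad \mathbf G_n^{-1}=O_P(1),\qquad \langle g_i,u\rangle_n=O_P(n^{-1/2}), \tag{6.1}$$
uniformly over $\mathcal U(a,B)$. For the last statement, multiply $g_i$ by a smooth cutoff at a large multiple of $\sqrt n$. The Fourier transform of the product has $L^1$ norm bounded in $n$, so Proposition 4.1 applies.

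In the upper bounds we may set $\phi_k=0$ for $k>\lceil\log^2n\rceil$, leaving $u$ unchanged. This moves $x_1,\dots,x_n$ by negligible amounts in $L^2(P)$. The residuals are those of $m+u$, the function $m$ is Hölder continuous, $\mathbf G_n^{-1}$ is tight, and all kernels have Lipschitz constants polynomial in $n$. So $D_n$ and all our statistics change by negligible amounts in probability, uniformly in $m$ and $u$.

**Proposition 6.1.** *Let $h\to0$ and $v_n\ge1/n$. Suppose that a bilinear form $\mathcal Q$ satisfies*
$$E|\mathcal Q(u,u)|\le C_\delta v_n, \tag{6.2}$$
$$E|\mathcal Q(u,g)|+E|\mathcal Q(g,u)|\le C_{\delta,M}\|g\|_\infty v_n^{1/2}, \tag{6.3}$$
$$E|\mathcal Q(g,g')-\kappa\langle g,K_h*g'\rangle_n|\le\{C\sqrt\delta+o(1)\}\|g\|_\infty\|g'\|_\infty, \tag{6.4}$$
*for every $M$, uniformly over $u\in\mathcal U(a,B)$ and bounded $g,g'$ vanishing outside $\{|x|\le M\sqrt n\}$. Then for each $\varepsilon>0$ and each small enough $\delta$ there is $C_*$ such that, for large $n$ and uniformly under Assumptions 2 and 3,*
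$$P\Big(|\mathcal Q(\hat u,\hat u)-\kappa D_n^2|>\varepsilon\|m\|_\infty^2+C_*\big(v_n+h^{2\beta}1_{\{m\ne0\}}\big)\Big)\le\varepsilon. \tag{6.5}$$
*The conclusion also holds for $\delta=\delta_n\to0$ if the constants in (6.2) and (6.3) do not depend on $\delta$.*

*Proof.* Choose $M$ so that the three bounds in (6.1) hold with constant $M$ on an event of probability at least $1-\varepsilon/2$. Let a star denote multiplication by $\chi(\cdot/(4M\sqrt n))$, and put $\mu=\|m\|_\infty+n^{-1/2}$. On that event,
$$\hat u=u+F,\qquad F=m^*-\sum_i\theta_ig_i^*,\qquad |\theta_i|\le C_M\mu.$$
Expand $\mathcal Q(\hat u,\hat u)$ bilinearly. Apply Markov's inequality, with (6.2)–(6.4), to the finitely many terms formed from $u$ and the deterministic functions $m^*$ and $g_i^*$. With probability at least $1-\varepsilon$,
$$|\mathcal Q(\hat u,\hat u)-\kappa\langle F,K_h*F\rangle_n|\le C_1\{\sqrt\delta+o(1)\}\mu^2+C_2(v_n+\mu v_n^{1/2}),$$
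where $C_1$ does not depend on $\delta$.

The kernel $K$ reproduces polynomials, so $\|K_h*m-m\|_\infty\le Ch^\beta$. The cutoff equals one within distance $M\sqrt n$ of the sample points, and $K$ decays rapidly. At these points, therefore,
$$|K_h*F-F|\le Ch^\beta1_{\{m\ne0\}}+o(1)\mu.$$
If $\Pi$ is the empirical projection on $\mathcal P$, then $F=(m-\Pi m)-\Pi u$ on the sample. Hence
$$\|F\|_n^2=D_n^2+\|\Pi u\|_n^2=D_n^2+O(1/n),$$
and $\|F\|_n\le C_M\mu$. Take $\delta$ small and apply the arithmetic–geometric mean inequality to the terms linear in $\mu$. This gives (6.5). ∎

### 6.1. Proof of Theorem 3.1

For the stated choices, $\ell\ge n^{1/(2a)}$ eventually. Also $V_0=O(\log^{-2}n)$. For $d\le4$ this follows from $V_0\le C\ell h^{-4}/n$. For $d\ge5$ it holds because $(d/2-1)/(2a)<1$. It follows that $V_2=O(1/\log n)$ and $V_1=O(\log^{-3/2}n)$.

Theorem 4.1 now gives (6.2)–(6.4) with $v_n=1/\log n$. The constants do not depend on $\delta$, because $\delta^{-d/4}=o(\log^{1/4}n)$. By (6.5), the statistic is $O_P(1/\log n)$ under $H_0$, and it is $\kappa D_n^2+o_P(1)$ under a fixed alternative. ∎

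### 6.2. Proof of Theorem 3.2

Here $d\ge5$ and $a\le(d-2)/4$. Take $h=\eta=1$ in Section 5. Conditional expectation is the best $L^2$ approximation, so Theorem 5.1(i) shows that $u^{[\infty]}\in\mathcal U(a,B_0)$ for some $B_0\ge1$. Choose $\sigma\le B/B_0$ so small that $\sigma m\in\mathcal H(\beta,R)$. Put $u^*=\sigma u^{[\infty]}$, and let $\pi$ be the law of $\sigma m$. The laws (a) and (b) agree by construction.

We check that $\pi$-almost every function is a fixed alternative. Under the joint law of field and path, $m(x_t)$ is bounded and stationary. The averages of $m(x_t)$ and $m^2(x_t)$ therefore converge almost surely. By (4.2), the expected proportion of pairs $s,t\le n$ with $|x_s-x_t|\le6$ tends to zero. So the variances of both averages vanish, and their limits are $0$ and $c_d^2$.

By Fubini's theorem, these limits hold almost surely for almost every fixed $m$. The process $g_i(x_{\lfloor nr\rfloor})$ has a continuous weak limit, so it is uniformly approximated in probability by step functions on a fixed grid. Hence $\langle m,g_i\rangle_n\to_P0$, and (6.1) gives $D_n\to_P\sigma c_d$ for $f=\sigma m$.

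Finally, let $p_n(m)$ be the power of a test against $m$. Fatou's lemma gives
$$\int\liminf_np_n\,d\pi\le\liminf_n\int p_n\,d\pi\le\alpha.$$
Thus $\liminf_np_n(m)\le\alpha$ on a set of positive $\pi$-measure. ∎

### 6.3. Proof of Theorem 3.3

*Upper bound.* Put $v_n=\rho_n^2$ for $d\le2$, and $v_n=\lambda_n^{(d-2)/4}\rho_n^2$ for $d\ge3$. Note that $\rho_n=h^\beta$ and $\rho_n^4=h^{-d}/N_n$. We verify (6.2)–(6.4) from Theorem 4.1.

For $d=1$, we have $V_0\le C_\delta v_n^2$, $V_2\le\delta+o(1)$ and $1/\ell=o(v_n)$. All three conditions follow.

For $d\ge3$, the number of terms in (3.2) is bounded. The term $i=0$ has
$$V_0\asymp v_n^2,\qquad V_2\le C(v_n^2\log n+L/n)=O(n^{-c_0}). \tag{6.6}$$
For $i\ge1$,
$$\ell_i^{d/2}\|\psi_i\|_2^2\le C(\ell_i/\ell_{i-1})^{d/2}\log^dn\le Cn^{1/(8a)},\qquad n^{1/(2a)}\le\ell_i\le Cn^{7/12}.$$
These terms therefore have $V_0=O(1/n)=o(v_n^2)$ and $V_2\le C\ell_in^{1/(8a)-1}\to0$.

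For $i<i_*$, the transform $\hat\psi_i$ vanishes on $\{|\xi|\le1/b_i\}$, so $\Lambda=1/n$. For $i=i_*$, we have $\Lambda/\ell_i\le n^{-1/2}=o(v_n)$. Each $\psi_i$ meets the condition in Theorem 4.1(iii), and $\sum_i\psi_i=K_h$. Summation gives (6.2)–(6.4).

For $d=2$, each term has $V_0\asymp v_n^2\log n$. Both $V_2$ and $n^{1/2}\ell^{-a}$ are $O(n^{-c_0})$, and $1/\ell=o(v_n)$. This gives (6.3) and (6.4), and it allows $u$ to be replaced by $u^{(\ell)}$ in each term of (6.2).

Split $K_h=K_1+\psi$. The part with kernel $K_1$ contributes $O(n^{-1/2})=o(v_n)$. For the part with kernel $\psi$, a block term at scale $\ell$ involves $5\ell$ consecutive innovations. A block term at scale $\ell'\ge20\ell$ has at least $q$ other innovations in its gap $I_{j+1}$. Integrating these out by (4.11) shows that the expected product of the two terms is negligible. The average over order $\log n$ scales thus has second moment $O(v_n^2)$. This proves (6.2).

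Now take $\lambda_n=1$ and $\varepsilon\le\kappa c^2/2$ in (6.5), and reject when $S_n>2C_*\rho_n^2$. The level is at most $\varepsilon$. On the separation event, apart from a set of probability $\varepsilon$,
$$S_n\ge\kappa D_n^2/2-2C_*\rho_n^2>2C_*\rho_n^2,$$
provided $\kappa A^2>8C_*$. The risk is at most $2\varepsilon$, which proves (i).

*Lower bound.* For $0<A_1\le1$, use (5.1) with
$$h=A_1N_n^{-1/(4\beta+d)},\qquad \eta=h^\beta,\qquad\text{so that}\quad \eta^4h^dN_n=A_1^{4\beta+d}.$$
Take $L=\lceil n^{1/(2a)}\rceil$ if $d\ge3$, and $L=1$ otherwise. For $d\ge3$ and $k\le L$,
$$\eta^2h^{d/2}\le N_n^{-1/2}\le CL^{(d-2)/4-a}\le Ck^{(d-2)/4-a}.$$
By Theorem 5.1(i), $u^{[L]}\in\mathcal U(a,B_0)$, with $B_0\ge1$ independent of $n$ and $A_1$. This also holds for $d\le2$, since $u^{[1]}_t$ is a function of $\zeta_t$. Choose a constant $\sigma\le B/B_0$ such that $\sigma m\in\mathcal H(\beta,R)$, and multiply all responses by $\sigma$.

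For $d\ge3$, we have $\sum_{t\le n}\min(t,L)^{1-d/2}\le CN_n$. For $d\le2$, substitution gives $\eta^2h^dN_n/n\to0$. In both cases, Theorem 5.1 and Pinsker's inequality bound the total variation distance between $P_n^{[L]}$ and $P_n^{\rm mix}$ by $CA_1^{(4\beta+d)/2}$.

The proportion of sample pairs within $6h$ of each other tends to zero in probability. Computing means and variances given the path, we obtain
$$\|m\|_n^2/\eta^2\to_Pc_d^2,\qquad \langle m,g_i\rangle_n/\eta\to_P0.$$
Thus for $c<c_d$, the alternative $f=\sigma m$ has $D_n\ge c\sigma\eta\ge c\|\sigma m\|_\infty$ with probability tending to one. Averaging the second kind of error over (5.1) gives
$$\mathcal R_n(c\sigma A_1^\beta\rho_n,c)\ge1-CA_1^{(4\beta+d)/2}-o(1).$$
Letting $A_1\to0$ proves (ii). ∎

### 6.4. Proof of Theorem 3.4

Put $\psi=K_h-K_1$, $Q=Q_{L,\psi}$ and
$$s_n^2=\kappa n^{-2}\|K_h\|_2^2\sum_{j\le J}\sum_{s\in I_j}w_s\asymp v_n^2.$$

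*Reduction to bounded errors.* Under $H_0$, (6.1), (6.3) and (6.4) give
$$S_n=\mathcal Q(u,u)+O_P(n^{-1/2}v_n^{1/2}+n^{-1})=\mathcal Q(u,u)+o_P(v_n).$$
By Section 6.3, the terms $i\ge1$ in (3.2) are $o_P(v_n)$. So is the term with kernel $\psi_0-\psi$, for which $V_0=O(h^dv_n^2)$ and $\Lambda/L\le n^{-1/2}$. Since $n^{1/2}L^{-a}\to0$, Theorem 4.1(i) gives
$$S_n=Q(\bar u,\bar u)+o_P(v_n).$$

Fix $a'\in(1/2,a)$ and a large $k_0$. Choose a bounded, centered function $u_t'$ of the last $k_0$ innovations with $\|u_t-u_t'\|\le2B(1+k_0)^{-a}$. Then
$$u-u'\in\mathcal U\big(a',\,2B(1+k_0)^{a'-a}\big).$$
By bilinearity and the first bound of Theorem 4.1(i),
$$\|Q(\bar u,\bar u)-Q(u',u')\|\le Ck_0^{a'-a}v_n.$$
Since $k_0$ is arbitrary, it suffices to show that $Q(u',u')/s_n$ tends in law to a centered normal variable with variance $\|u'_0\|^4$. Let $T_j$ be the block terms of $Q(u',u')$. They are 4-dependent, and their means are negligible by (4.11).

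*Variance.* Expand $EQ(u',u')^2$ as a sum over two pairs $(s,t)$ and $(s',t')$. As in (4.10),
$$E\{u_s'^2u_t'^2\psi^2(x_t-x_s)\}=\{1+o(1)\}\|u_0'\|^4\kappa(t-s)^{-d/2}\|K_h\|_2^2.$$
Identical pairs therefore contribute $\{1+o(1)\}\|u_0'\|^4s_n^2$.

If $t-t'>3q$, the innovations in $(t-2q,t-q]$ enter only the factor $\psi(x_t-x_s)$, each with coefficient $\Phi_q$. If $s'-s>3q$, the same is true of the innovations in $(s,s+q]$. By (4.11) and symmetry, all terms with $|t-t'|>3q$ or $|s-s'|>3q$ are negligible.

For the remaining distinct pairs, $\Delta=(x_t-x_s)-(x_{t'}-x_{s'})$ has a bounded density, because its latest innovation has coefficient $\pm\phi_0$. The two differences share an increment of $W$ over at least $L$ periods that is independent of $\Delta$. Hence
$$E|\psi(x_t-x_s)\psi(x_{t'}-x_{s'})|\le CL^{-d/2}E\int|\psi(z)\psi(z-\Delta)|\,dz\le CL^{-d/2}.$$
These terms contribute $O(q^2h^ds_n^2)=o(s_n^2)$.

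*Fourth moments.* Write $T_j=\sum_{t\in I_{j+3}}u_t'F_j(x_t)$, where $F_j(z)=\sum_{s\in I_j}w_su_s'\psi(z-x_s)$. Let $\mathcal M$ be the largest number of sample points in a unit cube. Since $|\psi(z)|\le Ch^{-d}(1+|z|)^{-d-1}$,
$$\|F_j\|_\infty\le Cnv_n^2\,\mathcal M,\qquad \sum_{t\in I_{j+3}}F_j^2(x_t)\le Cnv_n^2\,\mathcal M\,T_j^+.$$
As in (5.2), the number of later sample points within $\sqrt d$ of a given one has bounded moments of every order, because $d\ge3$. A union bound shows that $P(\mathcal M>n^\varepsilon)$ is negligible for each $\varepsilon>0$.

By (4.11), $E\{u_t'F_j(x_t)\mid\mathcal F_{t-2q}\}$ is negligible. Apply Burkholder's inequality on each residue class modulo $2q$. Up to negligible terms, (4.5) gives
$$\sum_jET_j^4\le Cq^4n^{2\varepsilon}(nv_n^2)^2\sum_j\|T_j^+\|^2\le Cq^4n^{2\varepsilon}V_2\,(nv_n)^4.$$
By (6.6), this is $o\{(nv_n)^4\}$ for small $\varepsilon$. Also $\sum_jET_j^2=O(n^2v_n^2)$ by (4.4).

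Orey's (1958) theorem states that Lindeberg's condition implies asymptotic normality for a centered array with a fixed range of dependence, provided the sum of the variances is of the order of the variance of the sum. Both conditions have been verified. Letting $k_0\to\infty$, we conclude that
$$S_n/s_n\to_DN(0,\|u_0\|^4).$$

*Studentization and power.* By (4.10), the factor multiplying $\|\hat u\|_n^4$ in $\hat V_n^2$ has mean $\{1+o(1)\}s_n^2$. Its block terms are 4-dependent. Applying (4.5) to the kernel $K_h^2/\|K_h\|_2^2$ bounds its variance by $Cv_n^4V_2=o(s_n^4)$. Under $H_0$, the ergodic theorem and (6.1) give $\|\hat u\|_n^2\to_P\|u_0\|^2$. This proves the normal limit.

Under Assumptions 2 and 3, $\|\hat u\|_n\le\|m+u\|_n=O_P(1)$ uniformly, so $\hat V_n=O_P(v_n)$. On the separation event, (6.5) gives $S_n\ge(\kappa A^2/2-2C_*)v_n$, apart from a set of arbitrarily small probability. Taking $A$ large proves the assertion on power. ∎
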